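# Globalizing Robust Policies: The Price of Nonanticipativity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The globalized robust counterpart (GRC) bounds constraint violations by a function of the distance between the uncertain parameter and an inner uncertainty set. In a static or two-stage problem whose constraints are Lipschitz in the parameter, every robust solution yields such a bound for free. We show that this fails when the parameters are revealed over time: a problem can be robustly feasible on a disc, while its GRC around that disc is infeasible for every finite convex distance measure. We then study which bounds can be guaranteed for all robustly feasible multistage problems with Lipschitz constraints. If the inner set is not shrunk and the outer set is the whole space, the static guarantee survives for the Euclidean distance exactly on boxes. For the ℓ₁-distance it survives, in every order of the periods, exactly on bisubmodular polytopes. For concentric balls in the norm that measures the distance, we give exact integral tests for the convex bounds that hold for all horizons. For budget sets with a fixed noninteger ratio between the robust and the inner budget, we find the exact growth exponent of the required weight in the horizon.

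**Keywords:** robust optimization, globalized robust counterpart, multistage optimization, nonanticipativity

## 1 Introduction

The robust counterpart (RC) of an uncertain optimization problem asks for a solution that is feasible throughout an uncertainty set. The globalized robust counterpart (GRC) of Ben-Tal et al. (2006) also limits the violations outside this set. Ben-Tal et al. (2017) gave the GRC its general form, with an inner set, a convex outer set and a convex distance measure. They also proposed the model (GRC-sum), which minimizes the weights of the distance measures.

In a static problem with Lipschitz constraints, a robust solution always satisfies a GRC. To see this, compare the realized parameter with the nearest point of the uncertainty set: the violation is at most the Lipschitz constant times the distance. In a two-stage problem one uses the recourse decision that belongs to this nearest point.

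The numerical example of Ben-Tal et al. (2017) is a multi-period inventory model in which all decisions are fixed in advance. Suppose instead that decisions may react to observed demands, as in Ben-Tal et al. (2004). The nearest point then depends on demands that have not yet been observed, and the argument breaks down. This leads to our question: *can a robust multistage policy be globalized, and with which distance measure and weight?*

We show that the guarantees valid for all problems with 1-Lipschitz constraints are exactly the error bounds of maps that project onto the uncertainty set one coordinate at a time (Theorem 1). No convexity of the problem is needed. We then obtain matching upper and lower bounds in three settings.

- **The inner set is the set on which the RC is feasible, and the outer set is the whole space** (Theorem 2). A finite weight on the distance exists in every linear coordinate system if and only if the set is a polytope. For the ℓ_q-distance with $1<q<\infty$, the static weight suffices if and only if the set is a box. For the ℓ₁-distance it suffices in every order of the periods if and only if the set is a bisubmodular polytope.

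- **The sets are concentric balls in the norm that measures the distance** (Theorems 3 and 4). We characterize the convex violation bounds that hold for all horizons. Suppose that the inner ball is shrunk by a factor $\rho<1$ and the outer set is unrestricted. Then the best linear weight valid for all norms is exactly $1/(1-\rho)$. For ellipsoids it is asymptotic to $(6(1-\rho))^{-1/2}$ as $\rho\to1$.

- **The sets are ℓ_p-budget sets in a box, and the distance measure is the $k$th power of the ℓ_q-distance** (Theorem 5). Let $T$ be the horizon, let $\gamma\ge1$ be the inner budget, and let the RC be feasible for budget $\lambda\gamma$, with $\lambda>1$ a fixed noninteger. For large $T/\gamma$, the best normalized weight has order
$$(T/\gamma)^{|1/p-1/q|/(1+k+\dots+k^{\lfloor\lambda\rfloor-1})}.$$
A constant suffices for static problems.

Earlier multistage GRCs use affine decision rules (Ben-Tal et al., 2006, 2009), which make the problem static in the coefficients of the rule. Long et al. (2023) and Ramachandra et al. (2021) study the existence of a finite weight for approximations of two-stage problems. Kurtz and Van Parys (2026) compare one static decision with the robust optimum at every radius. To our knowledge, the question above has not been studied for general multistage policies.

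Several of our tools have precedents. Composing a policy with a nonanticipative map also underlies the domination method of Thomä et al. (2022). Random stopping thresholds (Karlin et al., 1994), spending only what a target guarantee requires (El-Yaniv et al., 2001), and phases based on an increasing estimate (Chrobak and Kenyon-Mathieu, 2006) come from online algorithms. The link between bisubmodular polytopes, exchange properties and the greedy algorithm is classical (Bouchet and Cunningham, 1995; Fujishige, 2005).

Section 2 describes the model, and Section 3 gives the reduction to nonanticipative maps. Section 4 treats the case in which the inner set is not shrunk, and Section 5 the case in which it is. Section 6 concludes.

### Notation

For $\zeta\in\mathbb R^T$ we write $\zeta_{[t]}=(\zeta_1,\dots,\zeta_t)$. The unit vectors are $e_1,\dots,e_T$, and $\mathbf 1^t=e_1+\dots+e_t$. We put $s_+=\max\{s,0\}$.

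Given a norm $\|\cdot\|$, its dual is $\|\cdot\|^*$, and $d(\zeta,S)=\min_{z\in S}\|\zeta-z\|$. A norm is *absolute* if it is invariant under sign changes of the coordinates. Such a norm does not increase when coordinates are set to zero.

The *support function* of $S$ is $\delta^*(c\mid S)=\max_{z\in S}c^\top z$. For a convex function $g$ of one variable, $g'$ is the left derivative.

## 2 Globalized robust optimization with wait-and-see decisions

The parameters $\zeta_1,\dots,\zeta_T$ are revealed in this order. The decision $x=(x_0,\dots,x_T)$ consists of blocks, and $x_t$ is chosen once $\zeta_{[t]}$ is known. The constraints are
$$f_i(\zeta,x)\le0,\quad i=1,\dots,m,\qquad x\in X. \tag{P}$$
The set $X$ of certain constraints is arbitrary. It may include integrality restrictions and a bound on the objective value. We assume throughout that
$$|f_i(\zeta,x)-f_i(\zeta',x)|\le\|\zeta-\zeta'\|\qquad\forall\,\zeta,\zeta',\ x\in X,\ i=1,\dots,m. \tag{1}$$
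Other Lipschitz constants are handled by scaling the constraints.

A *policy* on $S\subset\mathbb R^T$ is a map $x:S\to X$ such that $x_t(\zeta)$ depends only on $\zeta_{[t]}$. Similarly, a map $\pi:S\to\mathbb R^T$ is *nonanticipative* if $\pi_t(\zeta)$ depends only on $\zeta_{[t]}$.

We use nonempty convex sets $Z_1\subset Z\subset Z_2$, with $Z_1$ and $Z$ compact. The RC on $Z$ is feasible if some policy on $Z$ satisfies all constraints. The GRC with inner set $Z_1$ and outer set $Z_2$ asks for a policy on $Z_2$ with
$$f_i(\zeta,x(\zeta))\le\psi(\zeta)\qquad\forall\,\zeta\in Z_2,\ i=1,\dots,m. \tag{2}$$
The allowance $\psi$ of interest is
$$\psi(\zeta)=\theta\min_{\zeta'\in Z_1}\alpha(\|\zeta-\zeta'\|)=\theta\,\alpha(d(\zeta,Z_1)), \tag{3}$$
where $\theta\ge0$ is the weight and $\alpha:\mathbb R_+\to\mathbb R_+$ is convex with $\alpha(0)=0$.

**Definition.** A function $\psi:Z_2\to\mathbb R_+$ is *attainable from $Z$* if (2) is feasible for every problem (P) that satisfies (1) and whose RC on $Z$ is feasible.

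If only static or two-stage problems are admitted, the corresponding condition is
$$\psi(\zeta)\ge d(\zeta,Z)\qquad\forall\,\zeta\in Z_2. \tag{4}$$
Sufficiency is the nearest-point argument. Necessity follows from the constraints $y^\top\zeta\le\delta^*(y\mid Z)$ with $\|y\|^*\le1$. For multistage problems, (4) is not sufficient.

**Example 1.** Let $T=2$, let $Z_1=Z$ be the Euclidean unit disc, and let $Z_2$ contain $Z$ in its interior. After observing $\zeta_1$, we choose $(u,v)$ in the unit disc $X$, subject to the four linear constraints
$$\pm(\zeta_1-u)\le0,\qquad \pm\zeta_2-v\le0.$$
Thus $v$ is a reserve for the second period. The policy $u=\zeta_1$, $v=(1-\zeta_1^2)^{1/2}$ is feasible on $Z$.

A GRC policy must be feasible at $\zeta=(1,0)$, so it chooses $(u,v)=(1,0)$ whenever $\zeta_1=1$. At $\zeta=(1,s)$ with $s>0$, the violation is $s$, whereas $d(\zeta,Z)\le s^2/2$. A finite convex distance measure $\phi(\zeta,\zeta')$ with $\phi(\zeta,\zeta)=0$ is locally Lipschitz, so it allows only a violation of $O(s^2)$. Hence the GRC is infeasible for every such distance measure and every weight. □

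## 3 Deriving GRC policies from robust policies

The following theorem removes the optimization problem from the question.

**Theorem 1.** *For $\psi:Z_2\to\mathbb R_+$, the following are equivalent.*

1. *$\psi$ is attainable from $Z$.*
2. *System (2) is feasible for every linear problem (P), with right-hand side uncertainty and a polytope $X$, that satisfies (1) and whose RC on $Z$ is feasible.*
3. *There is a nonanticipative map $\pi:Z_2\to Z$ with*
$$\|\zeta-\pi(\zeta)\|\le\psi(\zeta)\qquad\forall\,\zeta\in Z_2. \tag{5}$$

*Proof.* Assume 3, and let $x(\cdot)$ be feasible on $Z$. Then $x(\pi(\cdot))$ is a policy on $Z_2$, and by (1),
$$f_i(\zeta,x(\pi(\zeta)))\le f_i(\pi(\zeta),x(\pi(\zeta)))+\|\zeta-\pi(\zeta)\|\le\psi(\zeta).$$
This proves 1, which contains 2.

Assume 2. Let $B$ be the unit ball and $n\ge2$. Choose a polytope $X_n$ with $Z\subset X_n\subset Z+B/n$. Choose a finite subset $Y_n$ of the dual unit ball such that $\max_{y\in Y_n}y^\top v\ge(1-1/n)\|v\|$ for all $v$. Consider the problem with scalar decisions $x_1,\dots,x_T$ and constraints
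$$y^\top(\zeta-x)\le0\quad(y\in Y_n),\qquad x\in X_n.$$
The policy $x=\zeta$ is feasible on $Z$. Hence there is a nonanticipative map $\pi^n:Z_2\to X_n$ with $(1-1/n)\|\zeta-\pi^n(\zeta)\|\le\psi(\zeta)$.

By Tychonoff's theorem, these maps have a cluster point $\pi$ in $(Z+B)^{Z_2}$. It takes values in $Z$ and satisfies (5). It is nonanticipative because each equation $\pi_t(\zeta)=\pi_t(\zeta')$ defines a closed set. □

Some consequences are worth noting.

- One map $\pi$ serves all problems. The globalized policy keeps the here-and-now decision and all certain constraints.
- Every impossibility result below already holds for linear problems with right-hand side uncertainty.
- The maps that we construct remain nonanticipative if several parameters are revealed in the same period.

We call $\zeta-\pi(\zeta)$ the *error* of $\pi$.

## 4 GRCs that keep the full uncertainty set

In this section $Z_1=Z$, $Z_2=\mathbb R^T$ and $\psi=\theta\,d(\cdot,Z)$. By (4), the static weight is $\theta=1$.

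We call the vectors $\pm e_i$ and $\pm e_i\pm e_j$, $i\ne j$, *roots*. A polytope is *bisubmodular* if all its edges are parallel to roots. This agrees with the usual definition (see Ardila et al., 2020), but we use only the condition on the edges.

**Theorem 2.** *Let $Z\subset\mathbb R^T$ be nonempty, convex and compact, and let $Z_2=\mathbb R^T$.*

*(a) $Z$ is a polytope if and only if, for every invertible matrix $A$, some finite multiple of $d(\cdot,AZ)$ is attainable from $AZ$.*

*(b) For the ℓ_q-norm with $1<q<\infty$, the function $d(\cdot,Z)$ is attainable from $Z$ if and only if $Z$ is a product of intervals.*

*(c) For the ℓ₁-norm, the function $d(\cdot,Z)$ is attainable from $Z$ in every order of the periods if and only if $Z$ is a bisubmodular polytope.*

*Proof.* All three attainability claims use the *greedy map*. It takes for $\pi_t$ the point nearest to $\zeta_t$ in the interval $\{z_t\mid z\in Z,\ z_{[t-1]}=\pi_{[t-1]}\}$.

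**(a)** The choice of norm is immaterial here, so we use the Euclidean norm.

Let $Z$ be a polytope. Hoffman's (1952) lemma bounds the distance from $y$ to a nonempty set $\{z\mid Mz\le b\}$ by $H\|(My-b)_+\|$, where $H$ depends only on $M$. Take one $H$ for the $T$ systems $z\in Z$, $z_{[t]}=\pi_{[t]}$.

Let $z^0\in Z$ be nearest to $\zeta$. Suppose that $z^{t-1}\in Z$ agrees with $\pi$ in the first $t-1$ coordinates. The greedy choice gives $|z^{t-1}_t-\pi_t|\le|z^{t-1}_t-\zeta_t|$. Hence some $z^t\in Z$ agrees with $\pi$ in the first $t$ coordinates and satisfies $\|\zeta-z^t\|\le(1+H)\|\zeta-z^{t-1}\|$. Thus the weight $(1+H)^T$ suffices.

For the converse, let $F_c$ be the set of maximizers of $c^\top z$ over $Z$. For $c\ne0$, choose $A$ with first row $c^\top$. Theorem 1, transformed back by $A^{-1}$, gives a map $\pi:\mathbb R^T\to Z$ with error at most $\theta\,d(\cdot,Z)$ for some $\theta$, such that $c^\top\pi(\zeta)$ depends only on $c^\top\zeta$.

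Since $\pi$ fixes $F_c$, it maps the hyperplane $c^\top\zeta=\delta^*(c\mid Z)$ into $F_c$. Let $\zeta$ be the orthogonal projection of $z\in Z$ onto this hyperplane. Then $d(z,F_c)\le(1+\theta)\|\zeta-z\|$. So for every $c$ there is a $C_c>0$ with
$$d(z,F_c)\le C_c\,\big(\delta^*(c\mid Z)-c^\top z\big)\qquad\forall z\in Z. \tag{6}$$

We show by induction on $\dim Z$ that (6) forces $Z$ to be a polytope. Dimension zero is trivial. Let $\|c'\|<1/C_c$. By (6), moving $z\in Z\setminus F_c$ to its nearest point in $F_c$ strictly increases $(c+c')^\top z$. Hence $F_{c+c'}$ is the set of maximizers of $c'^\top z$ over $F_c$. Restricting (6) for $c+c'$ to $F_c$, and rescaling $c'$, shows that $F_c$ itself has property (6).

Now let $c$ range over the unit vectors parallel to the affine hull of $Z$. Each $F_c$ has smaller dimension than $Z$, so it is a polytope. Moreover, $F_{\tilde c}\subset F_c$ for all $\tilde c$ near $c$. By compactness of the sphere, finitely many of these polytopes cover the relative boundary of $Z$. Their convex hull is $Z$.

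**(b)** On a product of intervals the greedy map returns a nearest point.

Conversely, let $\pi$ satisfy (5) with $\psi=d(\cdot,Z)$. Take $z,z'\in Z$, and put $\zeta=(z'_1,z_2,\dots,z_T)$ and $w=\zeta-\pi(\zeta)$. Since $\pi(z')=z'$, nonanticipativity gives $w_1=0$. The optimality condition for the nearest point $\pi(\zeta)$ gives
$$0\ge\sum_t\operatorname{sign}(w_t)|w_t|^{q-1}\big(z_t-\pi_t(\zeta)\big)=\|w\|_q^q.$$
Hence $\zeta\in Z$, and so $Z=I\times Z'$ for an interval $I$. Fix $\zeta_1\in I$ and apply induction to $Z'$.

**(c)** Let $Z$ be bisubmodular. This property does not depend on the order of the periods. Let $I$ be the range of $z_1$ on $Z$, and put $Z^s=\{z'\mid(s,z')\in Z\}$ for $s\in I$.

Each $Z^s$ is again bisubmodular. Indeed, an edge of $Z^s$ is either an edge of $Z$ or the intersection of a two-dimensional face with the hyperplane $z_1=s$. In the second case the face is parallel to two independent roots $u,v$. The edge then has direction $v_1u-u_1v$, which is a multiple of a root.

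The function $\chi(s)=d((\zeta_2,\dots,\zeta_T),Z^s)$ is convex and piecewise linear on $I$. At any point of a polytope, the cone of feasible directions is generated by vectors parallel to edges. So if $s<\max I$, then at a point attaining $\chi(s)$ some root with first entry $1$ is a feasible direction. Its other entries have ℓ₁-norm at most 1, so the slopes of $\chi$ are at most $1$. Likewise they are at least $-1$.

Therefore $|\zeta_1-s|+\chi(s)$ is minimized at the point of $I$ nearest to $\zeta_1$. By induction on $T$, the greedy map returns a nearest point.

For the converse, fix an order, say $1,\dots,T$, with its map $\pi$, and fix signs $\varepsilon_t\in\{-1,1\}$. Let $v$ lexicographically maximize $(\varepsilon_1z_1,\dots,\varepsilon_Tz_T)$ over $Z$. We claim that $v$ maximizes $c^\top z$ whenever
$$\varepsilon_1c_1\ge\dots\ge\varepsilon_Tc_T\ge0. \tag{7}$$
Let $z$ be a maximizer with $z_{[t-1]}=v_{[t-1]}$. Obtain $\zeta$ from $z$ by replacing $z_t$ with $v_t$, and put $z'=\pi(\zeta)$. Since $\pi(v)=v$, we have $z'_{[t]}=v_{[t]}$. Moreover,
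$$\sum_{s>t}|z'_s-z_s|=\|\zeta-z'\|_1\le d(\zeta,Z)\le|v_t-z_t|.$$
Since $\varepsilon_tv_t\ge\varepsilon_tz_t$, it follows that
$$c^\top(z'-z)\ge|c_t|\,|v_t-z_t|-|c_t|\sum_{s>t}|z'_s-z_s|\ge0.$$
So $z'$ is also a maximizer, and induction on $t$ proves the claim.

The cones (7), over all orders and signs, cover $\mathbb R^T$. Hence $Z$ is the convex hull of the finitely many points $v$. In the interior of each cone the support function is linear, so the maximizer is unique there. The normal cone of an edge, which has dimension $T-1$, must therefore lie in a hyperplane $c_i=0$ or $c_i=\pm c_j$. Thus the edge is parallel to a root. □

**Example 2.** Let $Z=\{\zeta\mid\|\zeta\|_\infty\le1,\ \|\zeta\|_1\le\gamma\}$ be the budget set of Bertsimas and Sim (2004). The greedy map clips each observation to $[-1,1]$ and accepts it until the budget runs out. This gives an ℓ₁-nearest point, so the static weight suffices for the ℓ₁-distance. Section 5.3 shows that the Euclidean distance behaves very differently. □

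## 5 GRCs with a smaller inner uncertainty set

Example 1 suggests keeping a margin between $Z_1$ and $Z$. We now determine what this margin buys.

### 5.1 Balls in an arbitrary norm

Let $B$ be the unit ball of the norm in (1). Let $Z=B$, $Z_1=\rho B$ and $Z_2=RB$, where $0\le\rho\le1\le R\le\infty$. Then (3) becomes $\psi(\zeta)=g(\|\zeta\|)$ with $g(r)=\theta\alpha((r-\rho)_+)$.

The static condition (4) reads $r-g(r)\le1$ for $r\le R$. In the multistage case, $g$ has to be replaced by one of the transforms
$$G_\sigma(r)=\int_0^1\frac{g(ru^{1+\sigma})}{u^{1+\sigma}}\,du,\qquad\sigma\in\{0,1\}.$$

**Theorem 3.** *Let $g:\mathbb R_+\to\mathbb R_+$ be convex with $g(0)=0$, and let $Z_2=RB$. Then $g(\|\cdot\|)$ is attainable from $B$ for every $T$ and every norm on $\mathbb R^T$ if and only if*
$$r-G_\sigma(r)\le1\qquad\text{for all finite } r\in[0,R] \tag{8}$$
*holds with $\sigma=1$. It is attainable for every $T$ and every absolute norm if and only if (8) holds with $\sigma=0$.*

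*Proof. Sufficiency.* Let $n_t=\min\{\|z\|\mid z_{[t]}=\zeta_{[t]}\}$, and choose a minimizer $z^t$ that depends only on $\zeta_{[t]}$. For an absolute norm choose $z^t=(\zeta_{[t]},0)$. With $r=\|\zeta\|$, we have $0=n_0\le\dots\le n_T=r$.

For $s\in[0,\infty]$, put $\pi^s(\zeta)=z^\tau$, where $\tau=\max\{t\mid n_t\le s\}$. This map is nonanticipative. Indeed, if $n_t\le s$, then $\pi^s(\zeta)_{[t]}=\zeta_{[t]}$, and otherwise $\tau$ and $z^\tau$ are determined by $\zeta_{[t]}$. It satisfies
$$\|\pi^s(\zeta)\|\le\min\{s,r\},\qquad
\|\zeta-\pi^s(\zeta)\|\le\begin{cases}r+\sigma s&\text{if } s<r,\\0&\text{if } s\ge r.\end{cases} \tag{9}$$

We average these maps over $s$. For $r>0$, put $F(r)=\int_0^1g'(ru^{1+\sigma})\,du$. This function is nonnegative, nondecreasing and left-continuous, and $G_\sigma(r)=\int_0^rF$ by Fubini's theorem. Integrating the derivative of $u\mapsto u^{-\sigma}g(ru^{1+\sigma})$ over $(0,1]$ gives
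$$(1+\sigma)rF(r)-\sigma G_\sigma(r)=g(r). \tag{10}$$

Let $\mu$ be the measure on $[0,\infty)$ with $\mu([0,r))=F(r)$. Let $S\in[0,\infty]$ be a random variable with $\Pr(S<r)=\min\{F(r),1\}$. Its law on $[0,\infty)$ is dominated by $\mu$. Define the deterministic nonanticipative map $\pi(\zeta)=\mathrm E\,\pi^S(\zeta)$. By (9) and (8),
$$\|\pi(\zeta)\|\le\mathrm E\min\{S,r\}=\int_0^r(1-F(s))_+\,ds=\max_{0\le s\le r}\{s-G_\sigma(s)\}\le1.$$
By (9) and (10),
$$\|\zeta-\pi(\zeta)\|\le\int_{[0,r)}(r+\sigma s)\,d\mu(s)=rF(r)+\sigma\big(rF(r)-G_\sigma(r)\big)=g(r).$$
Theorem 1 now applies.

*Necessity.* Fix a finite $r\in(0,R]$. Put $\Delta=r/T$ and $r_t=t\Delta$. With $v_{T+1}=0$, consider the norms
$$\|v\|=\sum_{t=1}^Tr_t|v_t-v_{t+1}|\quad(\sigma=1),\qquad
\|v\|=\Delta\sum_{t=1}^T\max_{s\ge t}|v_s|\quad(\sigma=0).$$
The second norm is absolute. In both cases $\|\mathbf 1^t\|=r_t$, and for all $v$ and $t$,
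$$\|v\|\ge\Delta\sum_{s=1}^Tv_s,\qquad
\|v\|\ge(1+\sigma)r_tv_t-\sigma\Delta\sum_{s\le t}v_s. \tag{11}$$
For $\sigma=0$ these inequalities are immediate. For $\sigma=1$ they follow by summation by parts from the lower bounds
$$\sum_sr_s(v_s-v_{s+1})\qquad\text{and}\qquad\sum_{s<t}r_s(v_{s+1}-v_s)+r_t\sum_{s\ge t}(v_s-v_{s+1}).$$

Let $\pi$ satisfy (5). Put $w=\mathbf 1^T-\pi(\mathbf 1^T)$ and $E_t=\Delta\sum_{s\le t}w_s$. The first inequality in (11) gives
$$1\ge\|\pi(\mathbf 1^T)\|\ge r-E_T. \tag{12}$$
The error at $\mathbf 1^t$ agrees with $w$ in the first $t$ coordinates. So the second inequality in (11) gives
$$(1+\sigma)\,t\,(E_t-E_{t-1})-\sigma E_t\le g(r_t).$$
For $\sigma=0$, this yields $E_T\le\sum_tg(r_t)/t$, which tends to $G_0(r)$ as $T\to\infty$.

For $\sigma=1$, we unroll the recursion and use $2s/(2s-1)\le\sqrt{s/(s-1)}$:
$$E_T\le\sum_{t=1}^T\frac{g(r_t)}{2t-1}\prod_{s=t+1}^T\frac{2s}{2s-1}
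\le\sum_{t=1}^T\frac{g(r_t)}{2t-1}\sqrt{\frac Tt}
\ \longrightarrow\ \int_0^1\frac{g(ru)}{2u^{3/2}}\,du=G_1(r).$$
The limit follows by dominated convergence. Since $g(r_t)\le g(r)t/T$, the corresponding step functions are bounded by $g(r)u^{-1/2}$. In both cases, (12) gives (8). □

**Example 3.** Let $R=\infty$ and $g(r)=\theta(r-\rho)_+$ with $0<\rho<1$. For $r\ge\rho$ we find $G_1(r)=\theta(\sqrt r-\sqrt\rho)^2$. So the least weight valid for all norms and horizons is
$$\max_{r>1}\frac{r-1}{(\sqrt r-\sqrt\rho)^2}=\frac1{1-\rho},$$
where the maximum is attained at $r=1/\rho$.

For absolute norms, $G_0(r)=\theta(r-\rho-\rho\ln(r/\rho))$. The least weight is then the solution of $\rho\,\theta\ln\frac{\theta}{\theta-1}=1$. □

**Example 4.** Let $\rho=0$ and $g(r)=\theta r^k$ with $k\ge1$. Then $G_1=g/(2k-1)$ and $G_0=g/k$. In the worst case over norms and horizons, nonanticipativity therefore multiplies the static weight by exactly $2k-1$. Over absolute norms, the factor is exactly $k$. □

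### 5.2 Ellipsoids and ℓ_q-balls

Theorem 3 describes the worst norm. Each individual ℓ_q-norm also admits an exact test.

**Theorem 4.** *Let $1<q<\infty$, let $B$ be the unit ℓ_q-ball, and let $g$ and $Z_2$ be as in Theorem 3. Then $g(\|\cdot\|_q)$ is attainable from $B$ for every $T$ if and only if*
$$q\int_0^R\Big(r^{1-1/q}-\big(g(r)^{q-1}g'(r)\big)^{1/q}\Big)_+^q\,dr\le1. \tag{13}$$

*Proof.* Put $P(\tau)=g(\tau^{1/q})^q$ and $h(s)=(1-s^{1/q})_+^q$. The function $P$ is convex, because $P'(r^q)=(g(r)/r)^{q-1}g'(r)$ is nondecreasing. The function $h$ is convex and nonincreasing, because $h'(s)=-(s^{-1/q}-1)_+^{q-1}$ for $s>0$. The substitution $\tau=r^q$ turns (13) into
$$\int_0^{R^q}h(P'(\tau))\,d\tau\le1. \tag{14}$$

*Sufficiency.* Put $\tau_t=\|\zeta_{[t]}\|_q^q$. If $\zeta_t=0$, set $\pi_t=0$. Otherwise set
$$\pi_t=(1-s_t^{1/q})_+\,\zeta_t,\qquad s_t=\frac{P(\tau_t)-P(\tau_{t-1})}{\tau_t-\tau_{t-1}}. \tag{15}$$
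Then $|\zeta_t-\pi_t|^q\le P(\tau_t)-P(\tau_{t-1})$, and summing over $t$ gives (5). By Jensen's inequality,
$$|\pi_t|^q=(\tau_t-\tau_{t-1})h(s_t)\le\int_{\tau_{t-1}}^{\tau_t}h(P'(\tau))\,d\tau.$$
So $\pi(\zeta)\in B$ by (14).

*Necessity.* Fix a finite $r\in(0,R]$. Put $\Delta=r^q/T$ and $\zeta^t=\Delta^{1/q}\mathbf 1^t$. Define $s_t$ as in (15) with $\tau_t=t\Delta$, so that $s_1\le\dots\le s_T$.

Let $\pi$ satisfy (5), and put $u_t=|\Delta^{1/q}-\pi_t(\zeta^T)|^q/\Delta$. Then $|\pi_t(\zeta^T)|^q\ge\Delta h(u_t)$. Applying (5) at $\zeta^t$ and using nonanticipativity gives
$$U_t:=\sum_{j\le t}(s_j-u_j)\ge0.$$
The indices with $s_t=0$ form an initial segment, on which $u_t=0$ as well. On the remaining indices, the numbers $\kappa_t=-h'(s_t)$ are nonnegative and nonincreasing. Summing over these indices, with $\kappa_{T+1}=0$, we get
$$\sum_t\big(h(u_t)-h(s_t)\big)\ge\sum_t\kappa_t(s_t-u_t)=\sum_t(\kappa_t-\kappa_{t+1})U_t\ge0.$$
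Hence $1\ge\|\pi(\zeta^T)\|_q^q\ge\Delta\sum_{t=1}^Th(s_t)$. As $T\to\infty$, the right-hand side tends to $\int_0^{r^q}h(P'(\tau))\,d\tau$ by bounded convergence. Letting $r\to R$ gives (14). □

The case $q=2$ covers every ellipsoid, with the distance measured in its own norm. Such a norm equals $\|C\zeta\|_2$ for an invertible lower triangular matrix $C$, and both $C$ and $C^{-1}$ are nonanticipative.

**Example 5.** Let $q=2$, $R=\infty$ and $g(r)=\theta(r-\rho)_+$, with $0<\rho<1$. The integral in (13) is finite only if $\theta>1$. The substitution $y=\sqrt{1-\rho/r}$ then turns (13) into
$$1+4\int_0^{1/\theta}\frac{y(1-\theta y)^2}{(1-y^2)^3}\,dy\le\frac1{\rho^2}.$$
For large $\theta$, the left-hand side is $1+1/(3\theta^2)+O(\theta^{-4})$. So the least weight is asymptotic to $(6(1-\rho))^{-1/2}$ as $\rho\to1$.

For $\rho=0$ and $g(r)=\theta r^2$, the left-hand side of (13) equals $1/(12\theta^2)$. □

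Table 1 collects these results. Its second row holds because the greedy map returns a nearest point on the ℓ₁-ball and on the ℓ∞-ball, each in its own norm.

| Problems and norms | Linear distance | Squared distance, $\rho=0$ |
|---|---|---|
| Static, any norm | $1$ | $1/4$ |
| Multistage, ℓ₁ or ℓ∞ | $1$ | $1/4$ |
| Multistage, Euclidean | $\sim(6(1-\rho))^{-1/2}$ | $1/\sqrt{12}$ |
| Multistage, all absolute norms | $\sim(2(1-\rho))^{-1}$ | $1/2$ |
| Multistage, all norms | $(1-\rho)^{-1}$ | $3/4$ |

Table 1: Least weights valid for all horizons when $R=\infty$. The symbol $\sim$ refers to $\rho\to1$.

### 5.3 Budget sets

Finally, we let the distance and the uncertainty set involve different norms. For $1\le p<\infty$, put
$$Z(\gamma)=\{\zeta\in[-1,1]^T\mid\|\zeta\|_p^p\le\gamma\}.$$
This is the budget set for $p=1$, and the intersection of a ball and a box for $p=2$. Distances and the Lipschitz condition (1) refer to the ℓ_q-norm.

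A block of $n$ equal entries that uses budget $\gamma$ has ℓ_q-norm
$$b(n)=\gamma^{1/p}n^{1/q-1/p}.$$
As $n$ runs through the real interval $[\gamma,T]$, the value $b(n)$ runs through $[a,aD]$, where
$$a=\min\{b(\gamma),b(T)\},\qquad D=(T/\gamma)^{|1/p-1/q|}.$$
We use $a$ as the unit of distance and consider
$$\psi(\zeta)=\theta\,a\left(\frac{d(\zeta,Z(\gamma))}{a}\right)^k. \tag{16}$$

**Theorem 5.** *Fix $p,q,k\in[1,\infty)$ and a noninteger $\lambda>1$. Put $N=\lfloor\lambda\rfloor$ and $\nu=1+k+\dots+k^{N-1}$. Let $1\le\gamma\le T/(2N+2)$ and $Z_2=[-1,1]^T$. Let $\theta^*$ be the infimum of the weights for which (16) is attainable from $Z(\lambda\gamma)$. Then*
$$c\,D^{1/\nu}\le\theta^*\le C\,D^{1/\nu},$$
*where $c,C>0$ depend only on $p,q,k,\lambda$. For static problems, a weight depending only on $p,q,k,\lambda$ suffices.*

*Proof.* Both bounds use a sequence of the form
$$y_0=1,\qquad y_j=Ky_{j-1}^k\quad(j=1,\dots,N), \tag{17}$$
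with $K\ge1$. Note that $y_N=K^\nu$.

*Upper bound.* Put $\varepsilon=\lambda/N-1\in(0,1)$, and choose $\eta\in(0,1]$ with $(1+\eta^{1/p})^p\le1+\varepsilon$. We need two facts about $v\in[-1,1]^T$:
$$\|v\|_p^p\le\gamma\ \Rightarrow\ \|v\|_q\le aD,\qquad\quad
\|v\|_q\le\eta a\ \Rightarrow\ \|v\|_p^p\le\eta\gamma. \tag{18}$$
If $q\le p$, the first follows from Hölder's inequality and the second from $|v_t|^p\le|v_t|^q$. If $q\ge p$, the first follows from $|v_t|^q\le|v_t|^p$ and the second from Hölder's inequality.

Take $K=2D^{1/\nu}$ in (17), so that $y_j\ge2y_{j-1}$ and $y_N\ge D$. Let $d_t=d((\zeta_{[t]},0),Z(\gamma))$, which is nondecreasing in $t$. A corresponding nearest point $z^t$ can be chosen coordinatewise between $0$ and $(\zeta_{[t]},0)$. We divide the periods into phases, some of which may be empty.

- *Phase 0* consists of the periods with $d_t\le\eta a$. Here we set $\pi_t=\zeta_t$. By (18), for every $t$ in this phase,
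$$\|\zeta_{[t]}\|_p\le\|z^t\|_p+\|(\zeta_{[t]},0)-z^t\|_p\le(1+\eta^{1/p})\gamma^{1/p}. \tag{19}$$
So the phase uses budget at most $(1+\varepsilon)\gamma$ and makes no error.

- *Phase $j$*, for $1\le j<N$, consists of the periods with $\eta ay_{j-1}<d_t\le\eta ay_j$. Here we let $\pi_t$ minimize
$$\frac{|u|^p}{\gamma}+\varepsilon\,\frac{|\zeta_t-u|^q}{(\eta ay_j)^q}$$
over $u\in[-1,1]$. Comparison with the nearest point for the last period of the phase shows that these minima sum to at most $1+\varepsilon$. So the phase uses budget at most $(1+\varepsilon)\gamma$, and its error has norm at most $(2/\varepsilon)ay_j$.

- *Phase $N$* consists of the periods with $d_t>\eta ay_{N-1}$. Here we set $\pi_t=0$. By (18), the error in this phase has norm at most $\|\zeta\|_q\le d_T+aD$.

This map is nonanticipative and uses budget at most $N(1+\varepsilon)\gamma=\lambda\gamma$. If period $T$ lies in phase 0, there is no error. If it lies in phase $j\ge1$, the error has norm at most $(4/\varepsilon+1)ay_j+d_T$. In that case $d_T>\eta ay_{j-1}\ge\eta a$, so
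$$ay_j\le K\eta^{-k}\,a\,(d_T/a)^k,\qquad d_T\le\eta^{1-k}\,a\,(d_T/a)^k. \tag{20}$$
This proves $\theta^*\le CD^{1/\nu}$.

For static problems, (19) shows that $d_T\le\eta a$ implies $\zeta\in Z(\lambda\gamma)$. Otherwise the second inequality in (20) applies. Hence (4) holds with $\theta=\eta^{1-k}$.

*Lower bound.* All implicit constants below depend only on $p,q,k,\lambda$. Put $T'=T/(2N+2)\ge\gamma$. On $[\gamma,T']$, the function $b$ has range $[a',a'D']$, where $a'=\Theta(a)$ and $D'=\Theta(D)$.

Take $K=(D')^{1/\nu}$ in (17). For $j=0,\dots,N$, choose a real $m_j\in[\gamma,T']$ with $b(m_j)=a'y_j$, and put $n_j=\lceil m_j\rceil\le2m_j$. Then $\sum_jn_j\le T$ and $b(n_j)=\Theta(ay_j)$.

Let block $j$ consist of $n_j$ entries equal to $(\gamma/n_j)^{1/p}\le1$. Let $\zeta^j$ consist of blocks $0,\dots,j$, followed by zeros. Each block alone lies in $Z(\gamma)$. Hence $\psi(\zeta^0)=0$, and for $j\ge1$,
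$$d(\zeta^j,Z(\gamma))\le\sum_{i<j}b(n_i)=O(ay_{j-1}).$$
By (17), it follows that $\psi(\zeta^j)\le\beta\,b(n_j)$ for all $j$, where $\beta=O(\theta/K)$.

Let $\pi$ satisfy (5). On block $j$, the vectors $\pi(\zeta^N)$ and $\pi(\zeta^j)$ agree. By Hölder's inequality, the mean absolute error on this block is at most
$$n_j^{-1/q}\beta\,b(n_j)=\beta(\gamma/n_j)^{1/p}.$$
So the mean of $|\pi_t(\zeta^N)|$ on the block is at least $(1-\beta)_+(\gamma/n_j)^{1/p}$. By Jensen's inequality, the block uses budget at least $(1-\beta)_+^p\gamma$.

Summing over the blocks gives $(N+1)(1-\beta)_+^p\le\lambda$. Hence $\beta\ge1-(\lambda/(N+1))^{1/p}>0$, and $\theta\ge cD^{1/\nu}$. □

**Example 6.** Take a budget set and the Euclidean norm, so $p=1$ and $q=2$. The least weight has order
$$(T/\gamma)^{1/(2N)}\quad\text{for } k=1,\qquad(T/\gamma)^{1/(2^{N+1}-2)}\quad\text{for } k=2.$$
For $\lambda=3.5$ the exponents are $1/6$ and $1/14$. No fixed margin removes the dependence on the horizon. However, the exponent decreases exponentially in $N$ for the squared distance, and only like $1/N$ for the linear distance. □

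## 6 Concluding remarks

For static problems with Lipschitz constraints, robust feasibility implies globalized robust feasibility. For multistage problems this implication has a price, which is the error of a nonanticipative projection.

The results give guidance on choosing a distance measure. A box can be combined with any ℓ_q-distance, and a budget set with the ℓ₁-distance, at the static weight. An ellipsoid needs a margin, but in its own norm any positive margin gives a weight that is independent of the horizon. A budget set combined with the Euclidean distance needs a weight that grows polynomially in $T/\gamma$.

Our bounds are sharp over the class of all problems, and a particular problem may admit smaller weights. We have not determined the best constants in Theorems 3 and 4 for a fixed horizon, nor the order of the weight in Theorem 5 when $\lambda$ is an integer.
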